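\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\qed}{ \hfill $\square$ \\ }
\def\Proof{\noindent{\bf Proof.}\quad}
\newcommand{\Or}{\mathcal{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{A short proof of the CAT(0) property of dendrogram spaces and its
application to permutation tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kobayashi and Orita showed that dendrogram spaces are CAT(0) and share their
geodesics with tree space. A short proof of this theorem is given. Contracting
an edge shows that its length is convex along geodesics, and dendrogram spaces
are defined by upper bounds on sums of edge lengths. The CAT(0) property of
tree space itself is obtained by adding one edge at a time. Neither Gromov's
link condition nor a description of the geodesics is needed. As an application,
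the permutation test for dendrograms is shown to be consistent, at an
exponential rate, for both the Frobenius norm and the geodesic distance. Two
counterexamples correct the original statements.
\end{abstract}

\section{Introductory Remarks}
A hierarchical clustering is recorded by a dendrogram, a rooted tree whose
leaves all have the same depth. To compare the mental lexicons of two groups of
speakers, Kobayashi and Orita \cite{KO} introduced a permutation test based on
shortest paths in the space of dendrograms. The test rests on their main
geometric theorem \cite[Theorem 6.2]{KO}: this space is CAT(0), and its
shortest paths are those of the tree space of Billera, Holmes and Vogtmann
\cite{BHV}. Shortest paths are therefore unique, and tree space algorithms
compute them. The purpose of this paper is to prove that theorem more simply.
The idea is visible with three leaves.

\begin{example}[Three leaves]
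\rm
Suppose that one tree groups the leaves $1,2$ under an edge of length
$\alpha$, and another groups $1,3$ under an edge of length $\beta$. The geodesic
shrinks the first edge and then grows the second. At time $t\in[0,1]$ the first
edge has length $\max\{\alpha-(\alpha+\beta)t,\,0\}$, a convex function of $t$.
\end{example}

We will see that every edge length is convex along every geodesic. Sums of edge
lengths are then convex too, so a geodesic cannot violate a height bound that
holds at its ends.

In section \ref{sec:space}, we define the three dendrogram spaces of \cite{KO}.
In section \ref{sec:cat}, we prove the theorem for all three at once. We also
show that it fails if all leaf edges are counted in the metric, a convention
that appears in \cite{KO} alongside the one used in the proof there.

In section \ref{sec:test}, which the proof of the main theorem does not use, we
turn to the statistical results \cite[Theorems 4.1 and 5.2]{KO}. We give a short
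proof of consistency. The accompanying tail estimate is false as stated, so we
give a counterexample and prove a limit law in its place.

Two earlier proofs of the main theorem are known to us. First, the proof in
\cite{KO} unfolds pairs of adjacent facets, flattens the cone over a geodesic
that is supposed to leave the dendrogram space, and derives a contradiction at a
corner of the boundary.

Second, Lin, Sturmfels, Tang and Yoshida \cite[Theorem 10 and Corollary 11]{LSTY}
prove that dendrograms of a fixed height form a convex subset of tree space.
This is the closest work to ours. They bound the breakpoints of a geodesic
coordinatewise, one after another, using the theorem of Owen and Provan
\cite{OP}, which describes the geodesic by an optimal pair of ordered partitions.
We keep their idea of a coordinatewise bound. Our argument differs in two points:
(1) one general inequality replaces the Owen--Provan theorem and the breakpoint
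computation, and (2) the CAT(0) property of tree space, which both earlier proofs
take from Gromov's link condition, is proved here in a paragraph.
Uniqueness of geodesics at bounded height is also asserted, without proof, in
\cite[section 3]{GD}.

The individual devices are classical. Lemma \ref{lem:convex} is an instance of
the convexity of the distance to a convex set \cite[II.2.5]{BH}, and its statement
can also be read off the formulas of \cite{OP}. Repeated gluing is a familiar way
to prove that a complex is CAT(0), see for example \cite{BCC}, and nonexpanding
retractions are used to find convex subsets of cubical cones in
\cite[Lemma 5.5]{Tou}.

\section{Tree space and dendrogram spaces}
\label{sec:space}

\subsection{Tree space}
Let $E$ be a finite set in which some unordered pairs of distinct elements are
declared {\it compatible}. For $F\subset E$, put
$$\Or(F)=\{x\in\mathbb{R}_{\geq0}^{E}\mid
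\mbox{the support of $x$ lies in $F$ and is pairwise compatible}\}.$$
Let $d(x,y)$ be the infimum of the Euclidean lengths of the paths from $x$ to $y$
in $\Or(E)$. A {\it geodesic} is a path attaining this infimum, parametrized by
$[0,1]$ at constant speed. A subset is {\it convex} if it contains every geodesic
whose ends it contains.

Decreasing coordinates does not lead out of $\Or(E)$. This has two consequences.
First, the {\it contraction} $\pi_F:\Or(E)\to\Or(F)$, which sets the coordinates
outside $F$ to zero, fixes $\Or(F)$ and lengthens no path. Hence the length metric
of $\Or(F)$ is the restriction of $d$. Second, $x$ and $y$ are joined by two
orthogonal segments through their coordinatewise minimum, which gives the bounds
of \cite{AGPS}:
\begin{equation}
\|x-y\|\leq d(x,y)\leq\sqrt2\,\|x-y\|.
\label{eq:bound}
\end{equation}
In particular each $\Or(F)$, being closed in $\mathbb{R}^E$, is complete.

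For trees with leaves $1,\dots,p$, let $E$ be the set of {\it clusters}, that is,
of subsets $A\subset\{1,\dots,p\}$ with $2\leq|A|<p$. Two clusters are compatible
if they are nested or disjoint. Then $\Or(E)$ is the {\it tree space}
$\mathcal{T}_p$. The coordinate $x_A$ is the length of the inner edge whose set
of descendant leaves is $A$, and is zero if there is no such edge.

\subsection{Dendrogram spaces}
The inner edges between leaf $i$ and the root have total length
$$h_i(x)=\sum_{A\ni i}x_A.$$
In a dendrogram of height $H$, the edge at leaf $i$ has length $H-h_i(x)\geq0$.
A dendrogram of height one is thus determined by $x$. When the height varies, one
also records the length $w$ of a shortest leaf edge, so that $H=w+\max_ih_i(x)$.
The three dendrogram spaces are
\begin{align*}
{\rm DG0}&=\{x\in\mathcal{T}_p\mid h_i(x)\leq1\mbox{ for all }i\}
 &&\mbox{(height one)},\\
{\rm DG1}&=\mathcal{T}_p\times\mathbb{R}_{\geq0}
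 &&\mbox{(any height)},\\
{\rm DG2}&=\{(x,w)\in{\rm DG1}\mid w+h_i(x)\leq1\mbox{ for all }i\}
 &&\mbox{(height at most one)}.
\end{align*}
Note that $\mathcal{T}_p\times\mathbb{R}_{\geq0}$ is again of the form $\Or(E)$:
add one element that is compatible with every cluster. On each dendrogram space,
$d_{\rm geo}$ is the infimum of the lengths of the paths that stay in that space.

These are the coordinates in which the theorem is proved in \cite[section 6]{KO},
where the facets of DG0 and DG2 lie in orthants of dimensions $p-2$ and $p-1$.
In \cite[section 5]{KO}, all $p$ leaf edges are listed as coordinates as well.
That gives a different metric, which is treated in Example \ref{ex:leaf}.

\section{CAT(0) property of the dendrogram spaces}
\label{sec:cat}

A geodesic metric space is {\it CAT(0)} if no chord of a geodesic triangle is
longer than the corresponding chord of the Euclidean triangle with the same side
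lengths. Convex subsets inherit this property by definition. We use three
textbook facts about general CAT(0) spaces.
\begin{itemize}
\item[(F1)] Geodesics are unique, and $t\mapsto d(\gamma(t),\gamma'(t))$ is convex
for any two geodesics $\gamma,\gamma'$ \cite[II.1.4, II.2.2]{BH}.
\item[(F2)] A product of two CAT(0) spaces, with the metric
$(d_1^2+d_2^2)^{1/2}$, is CAT(0) \cite[II.1.15]{BH}.
\item[(F3)] (Reshetnyak) Two CAT(0) spaces glued isometrically along a complete
convex subset $C$ of each form a CAT(0) space. Here points $x,y$ on different sides
are at distance $\inf_{c\in C}\{d(x,c)+d(c,y)\}$ \cite[II.11.1]{BH}.
\end{itemize}

The first lemma is the known result that the earlier proofs quote, see
\cite[Lemma 4.1]{BHV} and \cite[section 2]{LSTY}. A reader who accepts it can go
directly to Lemma \ref{lem:convex}.

\begin{lemma}
\label{lem:glue}
$\Or(F)$ is CAT(0) for every $F\subset E$.
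\end{lemma}
\Proof
We use induction on $|F|$, starting from the point $\Or(\emptyset)$. Choose
$a\in F$, and let $L$ consist of the elements of $F\setminus\{a\}$ compatible with
$a$. Then $\Or(F)$ is the union of the two closed sets
$$\Or(F\setminus\{a\})\quad\mbox{and}\quad
\Or(L\cup\{a\})=\Or(L)\times\mathbb{R}_{\geq0}.$$
Both are CAT(0) by induction and (F2), since the length metric of a product is the
product of the length metrics. Their intersection $\Or(L)$ is complete. It is a
geodesic space by induction, so it is convex in both sets by the uniqueness of
geodesics. Every path in $\Or(F)$ from one set to the other meets $\Or(L)$. Thus
$d$ is the glued metric, and (F3) applies. \qed

\begin{lemma}
\label{lem:convex}
The geodesic $\gamma$ from $x$ to $y$ in $\Or(E)$ satisfies
$\gamma(t)\leq(1-t)x+ty$ in every coordinate.
\end{lemma}
\Proof
Fix $a\in E$, let $\pi=\pi_{E\setminus\{a\}}$, and let $\gamma'$ be the geodesic
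from $\pi x$ to $\pi y$. The path $\pi\gamma'$ has the same ends and is no longer,
so $\gamma'_a\equiv0$ by uniqueness. The straight segment from $x$ to $\pi x$ gives
$d(x,\pi x)=x_a$, and likewise $d(y,\pi y)=y_a$. By (F1),
$$\gamma_a(t)=\gamma_a(t)-\gamma'_a(t)\leq d(\gamma(t),\gamma'(t))
\leq(1-t)x_a+ty_a.$$
\qed

\begin{theorem}[Kobayashi--Orita]
\label{thm:main}
DG0 is convex in $\mathcal{T}_p$, and DG1 and DG2 are convex in
$\mathcal{T}_p\times\mathbb{R}_{\geq0}$. On each of them $d_{\rm geo}=d$. Each is
CAT(0), and its geodesics are unique and are those of the ambient space.
\end{theorem}
\Proof
Each space is defined in its ambient space $\Or(E)$ by inequalities $\ell\leq1$
(none for DG1), where $\ell$ is a sum of coordinates. If $x$ and $y$ satisfy such
an inequality, Lemma \ref{lem:convex} gives
$$\ell(\gamma(t))\leq(1-t)\ell(x)+t\ell(y)\leq1.$$
So the ambient geodesic stays in the dendrogram space. Hence $d_{\rm geo}=d$, and
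the remaining assertions follow from Lemma \ref{lem:glue} and (F1). \qed

This completes the proof of the main theorem. Lemma \ref{lem:convex} also yields
the more general \cite[Theorem 10]{LSTY}: a set $K\subset\Or(E)$ is convex if it
is closed under decreasing coordinates and meets each orthant of $\Or(E)$ in a
convex set. Indeed, let $x,y\in K$ and let $F$ be the support of $\gamma(t)$. Then
$\Or(F)$ is a single orthant, and $\gamma(t)\leq(1-t)\pi_Fx+t\pi_Fy\in K$.

The next example explains why the theorem must be read in the coordinates of
section \ref{sec:space}.

\begin{example}[Counting all leaf edges]
\label{ex:leaf}
\rm
Let $p=4$, and measure paths in DG0 through the embedding
$x\mapsto(x,1-h_1(x),\dots,1-h_4(x))$. We show that shortest paths, which exist by
compactness, are not unique. The embedding has the form
$x\mapsto o+\sum_Ax_Av_A$, where $o$ is the tree without inner edges and
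$\langle v_A,v_B\rangle=\delta_{AB}+|A\cap B|$. Put
$y=o+\epsilon v_{12}$ and $z=o+\epsilon(v_{13}+v_{24})$ for a small $\epsilon>0$.

The three plane sectors between the consecutive directions
$v_{12}$, $v_{123}$, $v_{13}$, $v_{13}+v_{24}$ lie in the space near $o$. Their
angles are $\theta$, $\theta$ and $\pi/4$, where $\theta=\arccos(1/\sqrt3)<\pi/3$.
The sum is less than $\pi$, so unfolding the sectors gives a path from $y$ to $z$
that is shorter than any path through $o$.

The relabeling $(1\,2)(3\,4)$ is an isometry fixing $y$ and $z$, so it would fix a
unique shortest path pointwise. A fixed tree has no cluster of size three, since
such a cluster is incompatible with its image. The trees without such clusters form
three squares, given by $\{12,34\}$, $\{13,24\}$ and $\{14,23\}$, which meet only
at $o$. The path would therefore pass through $o$, a contradiction. Thus this
metric is not CAT(0).
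\end{example}

\section{Asymptotic validity of the permutation test}
\label{sec:test}

We recall the model of \cite[section 4]{KO}. Let $q=p(p-1)/2$ and let $N$ be even.
The $i$-th of $N$ examinees in group $g\in\{1,2\}$ partitions $p$ words, and
$X_g^{(i)}\in\{0,1\}^q$ indicates which pairs are separated. These vectors are
independent, and those of group $g$ have law $P_g$, mean $\mu_g$ and nondegenerate
covariance $\Sigma_g$. Let $D_g$ be their average, and put $\mu=(\mu_1+\mu_2)/2$.
Let $\sigma$ be uniform among the vectors in $\{1,2\}^N$ with $N/2$ entries of each
kind. Put $\bar\sigma(i)=3-\sigma(i)$ and
$D_\sigma=N^{-1}\sum_iX_{\sigma(i)}^{(i)}$.

A clustering method $\tau$ assigns to each distance vector $D$ a dendrogram, which
we identify with its vector $T\in\mathbb{R}^q$ of path lengths between leaves.
Write $T_g=\tau(D_g)$ and $T_\sigma=\tau(D_\sigma)$. The test statistic is
$$S=P_\sigma\bigl(\rho(T_\sigma,T_{\bar\sigma})>\rho(T_1,T_2)\bigr),$$
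where $P_\sigma$ is the probability given the data. The distance $\rho(T,T')$ is
either $\|T-T'\|$, which is the Frobenius distance up to a constant factor, or
$d_{\rm geo}(T,T')$.

Each of these distances is at most a constant times the other. By Theorem
\ref{thm:main} and (\ref{eq:bound}), it is enough to see that $T$ and the edge
coordinates are Lipschitz functions of each other. In one direction,
$T_{ij}=2H-2\sum_{A\ni i,j}x_A$. In the other, $2w=\min_{i\neq j}T_{ij}$ and
$$2x_A=\max\Bigl\{0,\ \min_{i\in A,\,k\notin A}T_{ik}-\max_{i,j\in A}T_{ij}\Bigr\}$$
(compare \cite[(8)]{LSTY}). Here $\max_{i,j\in A}T_{ij}$ is twice the height of the
last common ancestor of $A$. The minimum is twice the height of that vertex's parent
if $x_A>0$, and it does not exceed the maximum otherwise.

Following \cite{KO}, call $\tau$ {\it $(\mu_1,\mu_2)$-distinguishable} if
$\|\tau(D)-\tau(D')\|$ is bounded away from zero for $(D,D')$ in a neighborhood of
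$(\mu_1,\mu_2)$.

\begin{theorem}
\label{thm:test}
(1) Suppose that $\tau$ is continuous at $\mu$ and $(\mu_1,\mu_2)$-distinguishable.
For either distance there is $\kappa>0$ such that, almost surely,
$S\leq e^{-\kappa N}$ for all large $N$. In particular, the test is consistent.

\noindent
(2) Suppose that $\tau(D)=GD$ near $\mu$ for a matrix $G$. Almost surely, the law of
$\sqrt N(T_\sigma-T_{\bar\sigma})$ given the data converges to the centered normal
law with covariance $G(\Sigma_1+\Sigma_2)G^\top$.
\end{theorem}
\Proof
Put $\varepsilon_i=3-2\sigma(i)$, $Y_i=X_1^{(i)}-X_2^{(i)}$ and
$R=(2N)^{-1}\sum_i\varepsilon_iY_i$. Then $D_\sigma$ and $D_{\bar\sigma}$ are
$(D_1+D_2)/2\pm R$. The $\varepsilon_i$ are independent fair signs conditioned to
have sum zero, an event of probability at least $1/(N+1)$. For independent fair
signs $\xi_i$ and numbers $|b_i|\leq1$, Hoeffding's inequality \cite{Hoe} states
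that $P(|\sum_i\xi_ib_i|>s)\leq2e^{-s^2/(2N)}$. Hence, for all data and all $r>0$,
\begin{equation}
P_\sigma(\|R\|_\infty>r)\leq2q(N+1)e^{-2Nr^2}.
\label{eq:hoeffding}
\end{equation}

We begin with (1). Almost surely $D_g\to\mu_g$, so $\rho(T_1,T_2)$ eventually exceeds
a constant $c>0$. Choose $r>0$ such that $\rho(\tau(D),\tau(D'))\leq c$ whenever $D$
and $D'$ are within $2r$ of $\mu$ in the maximum norm. Eventually $(D_1+D_2)/2$ is
within $r$ of $\mu$. Then $S\leq P_\sigma(\|R\|_\infty>r)$, and $\kappa=r^2$ will do.

For (2), inequality (\ref{eq:hoeffding}) shows that, almost surely,
$T_\sigma-T_{\bar\sigma}=2GR$ with $P_\sigma$-probability tending to one. Put
$y_i=Y_i-(D_1-D_2)$, so that $\sum_iy_i=0$ and
$2\sqrt NR=N^{-1/2}\sum_i\varepsilon_iy_i$. We use H\'ajek's coupling \cite{Haj}:
generate $\varepsilon$ from independent fair signs $\xi$ by reversing
$k=|\sum_i\xi_i|/2$ of the majority signs, chosen uniformly. Given $k$, the reversed
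positions form a uniform $k$-subset $J$. Since
$\sum_{i\neq j}\langle y_i,y_j\rangle\leq0$, we have
$$\mathbb{E}\Bigl\|\sum_{i\in J}y_i\Bigr\|^2
\leq\mathbb{E}[k]\,\max_i\|y_i\|^2=O(\sqrt N).$$
So we may replace $\varepsilon$ by $\xi$. The $y_i$ are bounded, and
$N^{-1}\sum_iy_iy_i^\top\to\Sigma_1+\Sigma_2$ almost surely. Lindeberg's central
limit theorem now gives (2). \qed

Part (1) contains part (1) of \cite[Theorems 4.1 and 5.2]{KO}. Part (2) of those
theorems assumes in addition that $\tau$ is linear near $\mu$ and continuous at
$\mu_1$ and $\mu_2$. It asserts that, with probability tending to one, $S$ lies
between two tail probabilities of a generalized $\chi^2$ distribution. These tails
are exponentially small, so a central limit theorem cannot give such bounds. The
lower bound is in fact false.

\begin{example}[Failure of the tail estimate]
\label{ex:tail}
\rm
Let $p=3$, and let $\tau$ be the group average method without rescaling, with values
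in DG2. On the open cone $D_{12}<\min\{D_{13},D_{23}\}$ it is the linear map
$$\tau(D)=\bigl(D_{12},\,(D_{13}+D_{23})/2,\,(D_{13}+D_{23})/2\bigr).$$
Let $u=(0,1,1)$, and let $Q$ be uniform on the five vectors that represent partitions
of three words. These affinely span $\mathbb{R}^3$ and have mean $(3/5,3/5,3/5)$. Put
$$P_1=(1-\eta)\delta_u+\eta Q,\qquad P_2=(1-\eta)\delta_0+\eta P_1,\qquad 0<\eta<1.$$
Both covariances are nondegenerate. The distinct points $\mu_1$, $\mu_2=\eta\mu_1$
and $\mu$ lie in the cone and are fixed by $\tau$. So all the hypotheses hold, and the
asserted lower bound for $S$ is positive for every $N$.

Almost surely, for large $N$, at most $2\eta N$ observations of the first group differ
from $u$, and at most $2\eta N$ of the second differ from $0$. Then
$\|D_\sigma-u/2\|_\infty\leq4\eta$ for every $\sigma$, so
$\max_\sigma\rho(T_\sigma,T_{\bar\sigma})=O(\eta)$ with an absolute constant. On the
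other hand, $\rho(T_1,T_2)\to\rho(\mu_1,\mu_2)$, and this limit tends to
$\rho(u,0)>0$ as $\eta\to0$. For a small fixed $\eta$ and either distance, it follows
that almost surely $S=0$ for all large $N$.
\end{example}

\section{Concluding remarks and discussions}
We derived the CAT(0) property of the three dendrogram spaces, and the agreement of
their geodesics with those of tree space, from the inequality
$\gamma(t)\leq(1-t)x+ty$. The only feature of trees used is that a set of edges can
occur together whenever each pair can. The same proof therefore applies under any
family of upper bounds on nonnegative combinations of edge lengths, such as a separate
depth bound for each leaf or a bound on the total inner length.

The choice of coordinates matters for the geometry, as Example \ref{ex:leaf} shows. It
does not matter for consistency. Counting the leaf edges changes path lengths by a
bounded factor, so Theorem \ref{thm:test}(1) holds for that metric as well.

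\end{document}
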